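\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rad}{r_{\varepsilon,d}}

\title{A Short Proof of the Regret Bounds for\\ Locally Private Generalized Linear Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Han, Liang, Wang and Zhang showed that greedy algorithms for stochastic generalized linear bandits keep their non-private regret rates under local differential privacy. We give a short, self-contained proof of all their regret upper bounds, for both estimators and in both the single-parameter and multi-parameter settings. The main observation is that $n$ times the error of stochastic gradient descent is a walk with bounded steps and no outward drift, so it obeys Azuma's inequality. The multi-parameter theorem then reduces to a deterministic induction on one event. The argument also covers the multi-parameter setting without a margin condition, which was left open.
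\end{abstract}

\section{Introduction}

A contextual bandit algorithm learns from the personal data of its users. Under local differential privacy (LDP), each user randomizes these data before the server sees them. Zheng et al.\ \cite{Zheng} obtained regret $\tilde O(T^{3/4})$ in this model. Han, Liang, Wang and Zhang \cite{HLWZ} showed that for diverse stochastic contexts the regret drops to $\tilde O(\sqrt T)$, and further under a margin condition. Their algorithms act greedily on a private ordinary least squares (OLS) or stochastic gradient descent (SGD) estimate. Later work \cite{LSW,CLRS} reaches $\tilde O(\sqrt T)$ without diversity, using different and more elaborate algorithms.

The regret analysis in \cite{HLWZ} has sixteen lemmas. It imports concentration results for Wigner matrices, sample covariances and matrix martingales. For SGD it appeals to the proof of \cite[Proposition~1]{RSS}, which unrolls the recursion for the squared error, applies a Freedman-type inequality and closes with an induction. Newer analyses of SGD also work with a recursion for the squared error or the objective gap, through moment generating functions \cite{HLPR,CFW} or a quantitative Robbins--Siegmund lemma \cite{PRS}. We show that no such recursion has to be solved.

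\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Result in \cite{HLWZ} & Regret & Parameter & Margin & Here\\
\midrule
Theorem 3.1 & $\tilde O(T^{1/2}/\varepsilon)$ & Single & None & Theorem \ref{thm:single}(i)\\
Theorem 3.3 & $\tilde O(T^{(1-\beta)/2}/\varepsilon^{1+\beta})$ & Single & $0\le\beta\le1$ & Theorem \ref{thm:single}(ii)\\
Theorem 4.1 & $\tilde O(T^{(1-\beta)/2}/\varepsilon^{1+\beta})$ & Multiple & $0<\beta\le1$ & Theorem \ref{thm:multi}\\
Left open & $\tilde O(T^{1/2}/\varepsilon)$ & Multiple & None & Theorem \ref{thm:multi}\\
\bottomrule
\end{tabular}
\caption{The bounds proved in this paper.}
\end{table}

\textbf{Contributions.}

1. We reduce the analysis of SGD to a change of variables. With step size $\eta/n$, noisy gradient $Z_n$ and error $e_n$, one step before projection reads
\[
ne_n=(n-1)e_{n-1}+(e_{n-1}-\eta Z_n).
\]
The step size of \cite{HLWZ} makes the last term bounded and, on average, not directed outward. A short proof of Azuma's inequality for vectors needs nothing more.

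2. We bound the error of both estimators at all times at which the data have been informative, for an arbitrary policy. In the multi-parameter setting, accuracy and informativeness then imply each other by a deterministic induction.

3. We obtain explicit non-asymptotic bounds, and the case $\beta=0$ needs no extra argument.

The drift condition we use is the one in Blackwell's approachability theorem \cite{Blackwell}, and the $\cosh$ potential is the one Pinelis \cite{Pinelis} uses for vector martingales. We have not seen them applied to SGD in this way. Ville's inequality on dyadic scales is standard and appears for SGD in \cite{CFW}. Our OLS bound is a routine net argument. The elimination step and the passage from estimation error to regret follow \cite{HLWZ} and the earlier papers \cite{GZ,BB,BBK}.

The whole proof is in Appendices \ref{app:est}--\ref{app:multi}. The statements in \cite{HLWZ} need a few corrections, which we point out as they arise. Appendix \ref{app:printed} treats the printed versions and is not used in the main proof. We do not revisit the privacy propositions or the lower bound of \cite{HLWZ}.

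\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\Pi$ for projection onto the unit ball, and $\E_n$ for expectation given the $n$-th $\sigma$-field of a filtration. A variable $Y$ is $s^2$-sub-Gaussian if $\E e^{\nu Y}\le e^{\nu^2s^2/2}$ for all real $\nu$. Fix $\alpha\in(0,1)$ and put
\[
\ell=\log\frac{2\log_2(4T)}{\alpha},\qquad \bar d=d+\log\frac{2T}{\alpha},\qquad H_\beta(T)=\sum_{n\le T}n^{-(1+\beta)/2}.
\]
Thus $H_1(T)\le1+\log T$, and $H_\beta(T)\le\frac{2}{1-\beta}T^{(1-\beta)/2}$ for $0\le\beta<1$.

The main proof uses three textbook facts.
\begin{itemize}
\item (Ville) A nonnegative supermartingale that starts at most at $1$ ever reaches $A$ with probability at most $1/A$.
\item (Hoeffding) A centered variable with values in an interval of length $2s$ is $s^2$-sub-Gaussian.
\item (Net, \cite[Chapter 4]{Vershynin}) There is a set $\mathcal N$ of at most $9^d$ unit vectors such that $\|a\|\le2\max_{v\in\mathcal N}v^Ta$ and $\|A\|\le2\max_{v,v'\in\mathcal N}v^TAv'$ for all $a\in\R^d$ and $A\in\R^{d\times d}$.
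\end{itemize}

\subsection{Generalized Linear Bandits}

In round $t\le T$ a context $X_t\sim P_X$ is drawn independently of the past, and an arm $a_t\in[K]$ is pulled. In the single-parameter setting, $X_t=(x_{t,a})_{a\in[K]}$ and arm $a$ has mean $\mu(x_{t,a}^T\theta^\star)$. In the multi-parameter setting, arm $a$ has mean $\mu(X_t^T\theta_a^\star)$. Features lie in $\R^d$ and have norm at most $C_B$. Parameters have norm at most $1$.

The reward $r_t\in[-c_r,c_r]$ is the mean of $a_t$ plus a noise that is $\sigma_\epsilon^2$-sub-Gaussian given the past and $X_t$. The regret of a round is the best mean minus the mean of $a_t$, and $\Reg(T)$ is the total. Let $\triangle(X)$ be the best mean minus the second best.

\begin{assumption}[Link]\label{as:link}
For OLS, $\mu(z)=z$ and $L=1$. For SGD, $\mu$ is continuously differentiable and $L$-Lipschitz, where we take $L\ge1$. On $[-C_B,C_B]$ it satisfies $\mu'\ge\zeta>0$ and $|\mu|\le c_r$.
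\end{assumption}

The last bound is implicit in the gradient bound $2c_rC_B$ of \cite{HLWZ}.

\begin{assumption}[Margin]\label{as:margin}
For some $\gamma,b>0$ and $\beta\in[0,1]$, we have $\PP(\triangle(X)\le z)\le\gamma z^\beta$ for $0<z\le b$.
\end{assumption}

Every distribution satisfies this with $\beta=0$, $\gamma=1$ and $b=\infty$.

\subsection{Locally Private Estimators}

A \emph{stream} for a parameter $\theta$ is an adapted sequence $(x_n,y_n)$ with $\|x_n\|\le C_B$, $|y_n|\le c_r$ and
\[
y_nx_n=(\mu(x_n^T\theta)+\epsilon_n)x_n,
\]
where $\epsilon_n$ is $\sigma_\epsilon^2$-sub-Gaussian given the past and $x_n$. In particular, the dummy entry $(0,0)$ is allowed. Put $\Sigma_n=\E_{n-1}[x_nx_n^T]$. Both estimators start at $\hat\theta_0=0$ and use fresh randomness at each step.

\textbf{OLS.} Let $\sigma=2\sqrt{2\log(1.25/\delta)}/\varepsilon$. The user sends $M_n=x_nx_n^T+W_n$ and $u_n=y_nx_n+\xi_n$. Here $W_n$ is symmetric with independent $N(0,4C_B^2\sigma^2)$ entries on and above the diagonal, and independently $\xi_n\sim N(0,C_B^2c_r^2\sigma^2I)$. The noise may be omitted at a deterministic set of steps. For a shift $\tilde c\ge0$,
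\[
\hat\theta_n=\Big(\sum_{j\le n}M_j+\tilde c\sqrt n\,I\Big)^{-1}\sum_{j\le n}u_j,
\]
with $\hat\theta_n=0$ if the matrix is singular.

\textbf{SGD.} Let $\Psi$ be the $\varepsilon$-LDP mechanism of \cite{DJW} on the ball of radius $2c_rC_B$. It satisfies $\E\Psi(x)=x$ and $\|\Psi(x)\|=\rad$, where $\rad$ is of order $c_rC_B\sqrt d/\varepsilon$ for $\varepsilon\le1$. The update is
\[
Z_n=\Psi\big((\mu(x_n^T\hat\theta_{n-1})-y_n)x_n\big),\qquad
\hat\theta_n=\Pi\Big(\hat\theta_{n-1}-\frac{\eta}{n}Z_n\Big).
\]
The projection is present in \cite{RSS} but is not printed in \cite{HLWZ}. Without it the input of $\Psi$ can leave its domain, and the regret bounds fail for some links allowed by Assumption \ref{as:link}. For bounded nondecreasing links, such as the logistic one, we also prove the bounds without projection. See Appendix \ref{app:proj}.

Given $\lambda>0$, call an index $n$ \emph{informative} if
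\[
\Sigma_j\succeq\lambda I\ \text{ for all }j\le n\quad\text{(SGD)},\qquad\qquad
\sum_{j\le n}\Sigma_j\succeq n\lambda I\quad\text{(OLS)}.
\]

\begin{proposition}[Estimation error]\label{prop:est}
For SGD with $\eta\ge1/(\zeta\lambda)$, set $U=4\eta\rad\sqrt\ell$ and $n_0=1$. For OLS, set
\[
U=\frac{12s_u\sqrt{\bar d}+2\tilde c}{\lambda},\qquad n_0=\Big\lceil\frac{144s_M^2\bar d}{\lambda^2}\Big\rceil,
\]
where $s_u^2=C_B^2(\sigma_\epsilon^2+(c_r^2+8)\sigma^2)$ and $s_M^2=C_B^4+8C_B^2\sigma^2$. For any stream, with probability at least $1-\alpha$,
\[
\|\hat\theta_n-\theta\|\le U/\sqrt n\qquad\text{at every informative }n\in[n_0,T].
\]
\end{proposition}

We state the regret bounds in terms of
\[
V=2LC_BU,\qquad \mathcal R=2\gamma V^{1+\beta}H_\beta(T)+\frac{4V^2}{b}+V\log\frac1\alpha .
\]

\section{Single-Parameter Setting}\label{sec:single}

Algorithm 1 of \cite{HLWZ} pulls the arm that maximizes $x_{t,a}^T\hat\theta_{t-1}$ and feeds $(x_{t,a_t},r_t)$ to the estimator. Ties are broken by a fixed rule. If $\hat\theta_{t-1}=0$, a fixed unit vector takes its place in the choice of arm.

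\subsection{Regret Analysis}

\begin{assumption}\label{as:ball}
There are $\kappa_l,p_*>0$ such that, for all unit vectors $u,v$, the arm $a$ maximizing $x_{t,a}^Tu$ satisfies $\PP((x_{t,a}^Tv)^2>\kappa_l/d)\ge p_*$.
\end{assumption}

Let $w=\sup_{\|v\|=1}\E\max_a|x_{t,a}^Tv|$, and note that $w\le C_B$.

\begin{theorem}\label{thm:single}
Suppose Assumptions \ref{as:link} and \ref{as:ball} hold. Use either estimator as in Proposition \ref{prop:est}, with $\lambda=\kappa_lp_*/d$. Each of the following holds with probability at least $1-2\alpha$.
\begin{enumerate}
\item[(i)] $\Reg(T)\le2LC_Bn_0+8LwU\sqrt T+V\log(1/\alpha)$.
\item[(ii)] Under Assumption \ref{as:margin}, $\Reg(T)\le2LC_Bn_0+\mathcal R$.
\end{enumerate}
\end{theorem}

To recover the statements of \cite{HLWZ}, rescale $\alpha$ and take their step size $\eta=c'd/(\zeta\kappa_lp_*)$ with $c'>1$. Let $\lesssim$ hide factors depending only on $C_B,c_r,L,c'$. Then
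\[
U\lesssim\frac{d\,\rad\sqrt\ell}{\zeta\kappa_lp_*}\quad\text{(SGD)},\qquad
U\lesssim\frac{d\big((\sigma_\epsilon+\sigma)\sqrt{\bar d}+\tilde c\big)}{\kappa_lp_*}\quad\text{(OLS)}.
\]
As $T\to\infty$, the leading terms are $8LwU\sqrt T$ and $2\gamma V^{1+\beta}H_\beta(T)$. All other terms are $O(U^2)$, which is of lower order even when $\beta=1$.

Part (i) with $w\le C_B$ gives \cite[Theorem 3.1]{HLWZ}. For OLS this is because the printed shift $2\sigma(4\sqrt d+2\log(2T/\alpha))$ is $\lesssim\sigma\sqrt{\bar d\log(2T/\alpha)}$. For SGD it is because $\sqrt\ell=o(\log\log T)$. The proof in \cite{HLWZ} also takes each $x_{t,a}^Tv$ to be $(\kappa_u/d)$-sub-Gaussian, in order to save a factor $\sqrt d$. In that case $w\le\sqrt{2\kappa_u\log(2K)/d}$, so (i) saves the same factor for every $T$.

Part (ii) gives \cite[Theorem 3.3]{HLWZ}. For the margin bounds, here and in Section \ref{sec:multi}, we take $\tilde c\lesssim\sigma\sqrt{\bar d}$, which is the shift used in the proofs of \cite{HLWZ}. The printed shift lacks a square root on the logarithm and is too large (Appendix \ref{app:shift}).

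\section{Multi-parameter Setting}\label{sec:multi}

Algorithm 2 of \cite{HLWZ} keeps one estimator per arm. It runs the mechanisms at level $(\varepsilon/2,\delta/2)$, which changes $\sigma$ and $\rad$ by absolute factors.

\textbf{Warm up.} The arms are pulled in turn, $s_0$ times each, and only the pulled arm receives data. Let $\tilde\theta_a$ be the resulting estimates. SGD counts only the pulls of its own arm. OLS counts every round, with a noiseless entry $(0,0)$ when another arm is pulled. So each stream ends the warm up with length
\[
N=s_0\quad\text{(SGD)},\qquad N=Ks_0\quad\text{(OLS)}.
\]

\textbf{Synthetic update.} In every later round the pulled arm receives $(X_t,r_t)$ and every other arm receives $(0,0)$, all through the privacy mechanism.

\textbf{Elimination.} After the warm up, the pulled arm maximizes the currently predicted mean over
\begin{equation}\label{eq:elim}
\hat K(X_t)=\Big\{a:\ \mu(X_t^T\tilde\theta_a)>\max_j\mu(X_t^T\tilde\theta_j)-h/2\Big\}.
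\end{equation}
This is the rule analyzed in \cite[Lemma D.1]{HLWZ}. The printed rule omits $\mu$, and Appendix \ref{app:elim} covers that version too.

\subsection{Regret Analysis}

Let $R_i$ be the set of contexts at which $i$ is the unique best arm.

\begin{assumption}[Diversity]\label{as:div}
The arms split into $K_{sub}$ and $K_{opt}$, with $k=|K_{opt}|$. At every context, each arm of $K_{sub}$ has mean more than $h_{sub}>0$ below the best. There are $\kappa_l,p'>0$ such that $\PP(X\in R_i,\ (v^TX)^2\ge\kappa_l/k)>p'$ for all $i\in K_{opt}$ and all unit $v$.
\end{assumption}

Fix $\kappa,g>0$ such that
\begin{equation}\label{eq:gap}
\E\big[XX^T\mathbf 1\{X\in R_i,\ \triangle(X)>g\}\big]\succeq\frac{\kappa}{k}I\qquad\text{for all }i\in K_{opt}.
\end{equation}
Assumption \ref{as:div} provides two choices.
\begin{enumerate}
\item[(a)] If $\beta>0$, take $\kappa=\kappa_lp'/2$ and $g=\min\{b,(p'/(2\gamma))^{1/\beta}\}$. This works because $\PP(\triangle\le g)\le p'/2$.
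\item[(b)] For any $\beta$, take $\kappa$ equal to or slightly above $\kappa_lp'$, and $g$ small enough. Indeed, $\triangle>0$ on $R_i$, so as $g\downarrow0$ the matrix in \eqref{eq:gap} tends to $\E[XX^T\mathbf 1\{X\in R_i\}]$. The least eigenvalue of this limit strictly exceeds $\kappa_lp'/k$.
\end{enumerate}

\begin{theorem}\label{thm:multi}
Suppose Assumptions \ref{as:link}, \ref{as:margin} and \ref{as:div} hold, and $0<h\le h_{sub}$. Use either estimator as in Proposition \ref{prop:est}, with $\lambda=\kappa/k$ for SGD and $\lambda=\kappa/K$ for OLS. If
\begin{equation}\label{eq:warm}
N\ge\max\big\{n_0,\ (3V/\min\{g,h\})^2\big\},
\end{equation}
then with probability at least $1-(K+1)\alpha$,
\[
\Reg(T)\le2LC_BKs_0+\mathcal R .
\]
\end{theorem}

Replacing $\alpha$ by $\alpha/(K+1)$ gives \cite[Theorem 4.1]{HLWZ}, as follows.

For OLS, choice (a) gives
\[
U\lesssim\frac{K(\sigma_\epsilon+\sigma)\sqrt{d+\log(TK/\alpha)}}{\kappa_lp'}.
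\]
Up to constants, \eqref{eq:warm} is the warm up required in \cite[Lemmas D.3 and D.8]{HLWZ}. Our $g$ is their $2LC_B\lambda_0$, capped at the range $b$ of the margin condition.

For SGD, the printed step size has its constant inverted and its warm-up counter misprinted. Following the proof in \cite{HLWZ}, we read it as $\eta/n$ with $\eta=c'k/(\zeta\kappa_lp')$. Choice (a) applies when $c'\ge2$, and choice (b) applies for every $c'\ge1$. Both give
\[
U\lesssim\frac{k\,\rad\sqrt{\log(K\log(4T)/\alpha)}}{\zeta\kappa_lp'}.
\]
Condition \eqref{eq:warm} asks only for $s_0$ of order $\log\log T$, so the choice $s_0\asymp\log T$ of \cite{HLWZ} meets it for large $T$. For both estimators the warm up costs $O(\log T)$, which is of lower order than the bounds stated there.

Finally, choice (b) with $\beta=0$ gives regret $\tilde O(\sqrt T/\varepsilon)$ with no margin condition. The number $g$ need not be known, since $s_0=\lceil\log^2T\rceil$ satisfies \eqref{eq:warm} for all large $T$. How large $T$ must be depends on the instance.

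\section{Conclusion}

All regret upper bounds of \cite{HLWZ} follow from one estimate for each estimator, valid under any policy at informative times. For SGD that estimate is Azuma's inequality for the rescaled error. Our multi-parameter bound for $\beta=0$ depends on the instance through the warm up. We do not know whether this algorithm has a bound of the same order that is uniform over Assumption \ref{as:div}.

\appendix

\section{Proof of Results in Section \ref{sec:prelim}}\label{app:est}

Write $e_n=\hat\theta_n-\theta$.

\subsection{Estimation Error for SGD}

\begin{lemma}[Azuma's inequality with inward drift]\label{lem:walk}
Let $S_n,D_n\in\R^d$ be adapted, and let $B_n>0$ be constants such that
\[
\|S_n\|\le\|S_{n-1}+D_n\|,\qquad\|D_n\|\le B_n,\qquad\E_{n-1}\langle S_{n-1},D_n\rangle\le0 .
\]
For each $m$, with probability at least $1-2e^{-\ell}$,
\[
\max_{n\le m}\|S_n\|\le\|S_0\|+\Big(2\ell\sum_{n\le m}B_n^2\Big)^{1/2}.
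\]
If all $B_n$ equal $B$, then with probability at least $1-\alpha$, $\|S_n\|\le\|S_0\|+2B\sqrt{n\ell}$ for all $n\le T$.
\end{lemma}

\begin{proof}
Put $s=\|S_{n-1}\|$ and $z=\langle S_{n-1},D_n\rangle/(sB_n)\in[-1,1]$, with $z=0$ if $s=0$. Then
\[
\|S_n\|^2\le s^2+2sB_nz+B_n^2=\tfrac{1+z}{2}(s+B_n)^2+\tfrac{1-z}{2}(s-B_n)^2 .
\]
For $\nu>0$, the function $u\mapsto\cosh(\nu\sqrt u)$ has nonnegative Taylor coefficients, so it is increasing and convex on $[0,\infty)$. Hence
\[
\cosh(\nu\|S_n\|)\le\cosh(\nu s)\cosh(\nu B_n)+z\sinh(\nu s)\sinh(\nu B_n).
\]
Since $\E_{n-1}z\le0$ and $\cosh x\le e^{x^2/2}$, the process
\[
\cosh(\nu\|S_n\|)\exp\Big(-\nu\|S_0\|-\frac{\nu^2}{2}\sum_{j\le n}B_j^2\Big)
\]
is a supermartingale that starts at most at $1$. By Ville's inequality it stays below $e^\ell/2$ with probability at least $1-2e^{-\ell}$. As $\cosh x\ge e^x/2$, this gives $\|S_n\|\le\|S_0\|+\ell/\nu+\frac\nu2\sum_{j\le m}B_j^2$ for all $n\le m$. The best choice of $\nu$ yields the first claim.

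For the second claim, apply the first to the at most $\log_2(4T)$ powers of two $m<2T$. Every $n\le T$ has such an $m$ in $[n,2n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:est} for SGD]
The informative indices form an initial segment, and whether $n$ is informative is known at time $n-1$. Let $S_0=0$. At informative $n$ set
\[
S_n=ne_n,\qquad D_n=e_{n-1}-\eta Z_n .
\]
Afterwards freeze the walk by setting $S_n=S_{n-1}$ and $D_n=0$.

Let $n$ be informative. Projection does not increase the distance to $\theta$, so
\[
\|S_n\|\le\|ne_{n-1}-\eta Z_n\|=\|S_{n-1}+D_n\|.
\]
Since $\Psi$ is unbiased and $\mu'\ge\zeta$ on $[-C_B,C_B]$,
\begin{equation}\label{eq:drift}
\begin{aligned}
\eta\,\E_{n-1}\langle e_{n-1},Z_n\rangle
&=\eta\,\E_{n-1}\big[(\mu(x_n^T\hat\theta_{n-1})-\mu(x_n^T\theta))\,x_n^Te_{n-1}\big]\\
&\ge\eta\zeta\,e_{n-1}^T\Sigma_ne_{n-1}\ \ge\ \|e_{n-1}\|^2 .
\end{aligned}
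\end{equation}
Thus $\E_{n-1}\langle S_{n-1},D_n\rangle\le0$. By Cauchy--Schwarz, \eqref{eq:drift} also gives $\|e_{n-1}\|\le\eta\rad$, so $\|D_n\|\le2\eta\rad$. Lemma \ref{lem:walk} now yields $n\|e_n\|\le4\eta\rad\sqrt{n\ell}$ at all informative $n\le T$.
\end{proof}

\subsection{Estimation Error for OLS}

\begin{proof}[Proof of Proposition \ref{prop:est} for OLS]
We have
\[
M_j-\Sigma_j=(x_jx_j^T-\Sigma_j)+W_j,\qquad u_j-M_j\theta=\epsilon_jx_j+\xi_j-W_j\theta .
\]
For unit $v,v'$, we have $|v^Tx_jx_j^Tv'|\le C_B^2$, and $v^TW_jv'$ is Gaussian with variance at most $8C_B^2\sigma^2$. So, given the past, $v^T(M_j-\Sigma_j)v'$ is $s_M^2$-sub-Gaussian and $v^T(u_j-M_j\theta)$ is $s_u^2$-sub-Gaussian.

A sum of $n$ conditionally $s^2$-sub-Gaussian terms exceeds $3s\sqrt{n\bar d}$ with probability at most $e^{-9\bar d/2}\le81^{-d}\alpha/(2T)$. Take a union bound over the net and over $n\le T$. With probability at least $1-\alpha$, for all $n\le T$,
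\begin{equation}\label{eq:ols}
\Big\|\sum_{j\le n}(M_j-\Sigma_j)\Big\|\le6s_M\sqrt{n\bar d},\qquad
\Big\|\sum_{j\le n}(u_j-M_j\theta)\Big\|\le6s_u\sqrt{n\bar d}.
\end{equation}
At an informative $n\ge n_0$, the first bound gives $A_n:=\sum_{j\le n}M_j+\tilde c\sqrt nI\succeq(n\lambda/2)I$. The claim follows from the second bound and the identity
\begin{equation}\label{eq:identity}
e_n=A_n^{-1}\Big(\sum_{j\le n}(u_j-M_j\theta)-\tilde c\sqrt n\,\theta\Big).\qedhere
\end{equation}
\end{proof}

\section{Proof of Results in Section \ref{sec:single}}\label{app:single}

We use two elementary observations.

\emph{Greedy choice.} Suppose an arm maximizes the predicted mean over a set that contains a best arm. If all predictions in the set are accurate to within $\rho$, the regret is at most $2\rho$. In particular, parameter errors at most $U/\sqrt n$ give regret at most $V/\sqrt n$.

\emph{Chernoff bound.} Let $Y_n\in[0,V]$ be adapted, with conditional means bounded by constants of sum at most $A$. Since $e^z\le1+2z$ on $[0,1]$, we have $\E\exp(\sum_nY_n/V)\le e^{2A/V}$. So with probability at least $1-\alpha$,
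\begin{equation}\label{eq:chernoff}
\sum_nY_n\le2A+V\log(1/\alpha).
\end{equation}

\begin{lemma}\label{lem:regret}
Fix $t_0$ and suppose Assumption \ref{as:margin} holds. Outside an event of probability at most $\alpha$, if the regret of round $t_0+n$ is at most $V/\sqrt n$ for all $1\le n\le T-t_0$, then $\Reg(T)\le2LC_Bt_0+\mathcal R$.
\end{lemma}

\begin{proof}
Each of the first $t_0$ rounds costs at most $2LC_B$. A nonzero regret is at least $\triangle$, so round $t_0+n$ costs at most
\[
Y_n=\frac{V}{\sqrt n}\,\mathbf 1\{\triangle(X_{t_0+n})\le V/\sqrt n\}.
\]
These variables are independent. For $n\ge V^2/b^2$ we have $\E Y_n\le\gamma(V/\sqrt n)^{1+\beta}$. The remaining means sum to at most $2V^2/b$. Apply \eqref{eq:chernoff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
By Assumption \ref{as:ball}, $v^T\Sigma_tv\ge\kappa_lp_*/d$ for every unit $v$, so every index is informative. By Proposition \ref{prop:est}, with probability at least $1-\alpha$, the estimate used in each round $t=n_0+n$ satisfies $\|e_{t-1}\|\le U/\sqrt n$. Lemma \ref{lem:regret} gives (ii).

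On the same event, the regret of that round is at most
\[
Y_n=2L\max_a|x_{t,a}^Te_{t-1}|\ \mathbf 1\{\|e_{t-1}\|\le U/\sqrt n\}.
\]
This variable lies in $[0,V]$ and has conditional mean at most $2LwU/\sqrt n$. Now \eqref{eq:chernoff} with $A=4LwU\sqrt T$ gives (i).
\end{proof}

\section{Proof of Results in Section \ref{sec:multi}}\label{app:multi}

\begin{proof}[Proof of Theorem \ref{thm:multi}]
We may assume $T>Ks_0$. The data of arm $i$ form a stream for $\theta_i^\star$, where the past of an entry is the whole history before its round. With probability at least $1-K\alpha$, the conclusion of Proposition \ref{prop:est} holds for all $K$ streams. We argue deterministically on this event.

\emph{Warm up.} Summing \eqref{eq:gap} over the disjoint sets $R_i$ gives $\E XX^T\succeq\kappa I$. Each arm has had $s_0$ pulls that do not depend on the context, so $N$ is informative for every arm. By \eqref{eq:warm}, all warm-up predictions are accurate to within
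\[
\rho:=\frac{V}{2\sqrt N}\le\frac{\min\{g,h\}}{6}.
\]
At any context $x$, the warm-up prediction of a best arm is therefore within $2\rho<h/2$ of the largest one. That of an arm in $K_{sub}$ is more than $h-2\rho>h/2$ below the largest one. So $\hat K(x)$ contains every best arm and is contained in $K_{opt}$.

\emph{Induction.} Let $1\le n\le T-Ks_0$, and suppose $N+n-1$ is informative for every arm of $K_{opt}$. This holds for $n=1$. Whatever context arrives in round $Ks_0+n$, the greedy choice then has regret at most
\[
\frac{V}{\sqrt{N+n-1}}\le\min\Big\{g,\frac{V}{\sqrt n}\Big\}.
\]
Hence the decision rule of this round sends every $x\in R_i$ with $\triangle(x)>g$ to arm $i$. The rule is determined by the past, and the new context is independent of the past. So \eqref{eq:gap} gives $\Sigma_{N+n}\succeq(\kappa/k)I\succeq\lambda I$ for each arm of $K_{opt}$, and $N+n$ is informative for these arms.

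Thus round $Ks_0+n$ has regret at most $V/\sqrt n$ for every $n$. Apply Lemma \ref{lem:regret} with $t_0=Ks_0$.
\end{proof}

\section{The Algorithms as Printed}\label{app:printed}

\subsection{SGD without Projection}\label{app:proj}

\textbf{Assumption \ref{as:link} is not enough.} Take $d=1$, features $x_{t,1}=1$ and $x_{t,2}=-1$, $\theta^\star=1$, $c_r=2$ and no reward noise. Let $\mu$ be smooth and Lipschitz, with $|\mu|\le2$, $\mu(z)=z$ on $[-1,1]$ and $\mu(z)=-1$ for $z\ge2$. While $\hat\theta\le-2$, the wrong arm is pulled and the gradient is zero.

Each step is $\pm\eta\rad/n$, and both signs have positive probability. So with positive probability the iterate is below $-2-2\eta\rad$ at some fixed time. From then until it exceeds $-2$, it is a martingale of total variance at most $2\eta^2\rad^2$. By Kolmogorov's maximal inequality, with conditional probability at least $1/2$ it never exceeds $-2$. The regret is therefore linear with a probability that does not vanish as $T$ grows.

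\textbf{Monotone links need no projection.} Suppose also that $\mu$ is nondecreasing with $|\mu|\le c_r$ on $\R$, and that $\eta\zeta\lambda>1$. The strict inequality holds for $c'>1$ in Section \ref{sec:single}, and for $c'\ge1$ with $\kappa>\kappa_lp'$ in choice (b) of Section \ref{sec:multi}. We show that Proposition \ref{prop:est} then holds without projection, with $2U$ and $2\alpha$ in place of $U$ and $\alpha$, and with $n_0=O(U^2)$ as $T\to\infty$. The asymptotic bounds of \cite{HLWZ} follow as before.

Choose $q>0$ with $\eta\lambda\mu'\ge1$ on $[-(1+q)C_B,(1+q)C_B]$. Let $G_n$ be the event that $n$ is informative. By monotonicity, shrinking $e_{n-1}$ to length at most $q$ inside $\mu$ can only decrease the expectation in \eqref{eq:drift}. So on $G_n$,
\[
\eta\,\E_{n-1}\langle e_{n-1},Z_n\rangle\ge\min\{\|e_{n-1}\|,q\}^2 .
\]
Expand $\|e_n\|^2$, take expectations on the decreasing events $G_n$, and telescope. This gives
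\[
\sum_n\frac{q^2}{2n}\,\PP\big(G_n,\ \|e_{n-1}\|>q/2\big)\le1+2\eta^2\rad^2 .
\]
Let $m=\lceil4U^2/q^2\rceil$, and note that $\sum_{j=m}^{Mm}1/(j+1)\ge\log(M/2)$. So for an integer $M$ independent of $T$, some deterministic $j\in[m,Mm]$ has $\PP(G_{j+1},\|e_j\|>q/2)\le\alpha$. We will take $n_0>Mm$, so shorter streams need no argument.

Now start the walk of Appendix \ref{app:est} at $S_j=je_j$, and also freeze it once $\|e_{n-1}\|>q$. Before freezing, the conclusion of \eqref{eq:drift} holds. With probability at least $1-2\alpha$, every step $n>j$ taken before freezing satisfies
\[
\|e_n\|\le\frac{jq}{2n}+\frac{U}{\sqrt n}\le q .
\]
So the walk is never frozen at an informative index. The bound is at most $2U/\sqrt n$ once $n>\max\{Mm,(Mmq/(2U))^2\}$, and this threshold is $O(U^2)$.

\subsection{Elimination by Linear Scores}\label{app:elim}

For OLS the printed rule is \eqref{eq:elim}. For SGD it still retains every best arm, because the warm-up linear scores are accurate to within $\rho/L\le\rho$. It may also retain arms of $K_{sub}$, but these are never pulled.

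To see this, apply Lemma \ref{lem:walk} to each arm from index $s_0$ on, with $S_n=e_n$ and $D_n=-\eta Z_n/n$. Monotonicity of $\mu$ gives the drift condition under any policy, and $\sum_{n>s_0}B_n^2\le\eta^2\rad^2/s_0$. Outside a further event of probability at most $K\alpha$, all errors therefore stay below $2U/\sqrt{s_0}$, and all predictions stay accurate to within $2\rho$. As $4\rho<h_{sub}$, no arm of $K_{sub}$ is preferred to a best arm. The induction in Appendix \ref{app:multi} is unchanged.

\subsection{The Printed Shift}\label{app:shift}

Take $d=2$ and two arms with features $\pm x$, where $x$ is uniform on a solid centered ellipse. Then $\Sigma_n=\Sigma:=\E xx^T$ under any policy, and the margin condition holds with $\beta=1$. Let $\theta^\star$ be a unit vector that is not an eigenvector of $\Sigma$.

With the printed shift $\tilde c\asymp\log T$, \eqref{eq:ols} and \eqref{eq:identity} give
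\[
e_n=-\frac{\tilde c}{\sqrt n}\big(\Sigma^{-1}\theta^\star+o(1)\big)\qquad\text{uniformly for }\sqrt T\le n\le T .
\]
The angle between $\hat\theta_n$ and $\theta^\star$ is then of order $\tilde c/\sqrt n$, so the next round has conditional expected regret of order $\tilde c^2/n$. These terms sum to order $\log^3T$. The lower-tail Chernoff bound gives the same order for the realized regret, whereas \cite[Theorem 3.3]{HLWZ} states $O(\log^2T)$. That theorem therefore needs the smaller shift used in its proof.

\end{document}
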